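# The slope heuristics and the efficiency of AIC for univariate Gaussian mixtures with a common variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of components of a Gaussian mixture is often selected with a penalty proportional to the dimension, calibrated by the slope heuristics. We prove that this method is asymptotically optimal for the global maximum likelihood estimator over univariate mixtures with an unknown common variance. The true density has Gaussian tails and a locally $\beta$-Hölder logarithm, and the models have at most $n^a$ components, where $1/(2\beta+1)<a<1$. In the large models, the likelihood ratio statistic is asymptotically equivalent to the number of parameters. Under an additional regularity condition on the Fourier tail of the square root of the density, the minimal penalty is half of Akaike's. Both AIC and the data-driven slope heuristics then satisfy a Hellinger oracle inequality in probability with leading constant one. For the model sizes involved, we also describe the fitted mixture: its rescaled means follow the semicircle law, they form a regular grid where the data lie, and the posterior probabilities used for clustering tend to zero.

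## 1. Introduction

In model-based clustering, a Gaussian mixture is fitted to the data and each observation is assigned to its most probable component. The true density is seldom a finite Gaussian mixture. The number of components then acts as a smoothing parameter, and one would like to choose it so that the density is estimated as accurately as the models allow.

Let $X_1,\dots,X_n$ be independent real random variables with density $f$, and let $\phi_\sigma$ be the centered Gaussian density with variance $\sigma^2$. We consider the models
$$
\mathcal S_m=\Big\{\sum_{u=1}^m p_u\,\phi_\sigma(\cdot-\mu_u);\ \ \sigma>0,\ \mu_u\in\mathbb R,\ p_u\ge0,\ \sum_{u=1}^m p_u=1\Big\},
$$
of dimension $D(m)=2m$. No bound is imposed on the parameters. For $m<n$, let $\hat f_m$ be any global minimizer over $\mathcal S_m$ of $\gamma_n(g)=-n^{-1}\sum_i\ln g(X_i)$. Given $\kappa\ge0$, let $\hat m(\kappa)$ minimize
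$$
\operatorname{crit}(m)=\gamma_n(\hat f_m)+\kappa\,\frac{D(m)}n . \tag{1}
$$
AIC corresponds to $\kappa=1$ and BIC to $\kappa=\frac12\ln n$. The loss is $d_H^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$.

Maugis and Michel (2011a) proved an oracle inequality for mixtures with bounded parameters and possibly unequal variances. Building on Kruijer et al. (2010), Maugis-Rabusseau and Michel (2013) deduced the rate $n^{-2\beta/(2\beta+1)}(\ln n)^{5\beta/(2\beta+1)}$ for densities with a locally $\beta$-Hölder logarithm. Their penalty contains an unspecified constant and a logarithmic factor, which they conjecture to be unnecessary.

In practice one uses (1) together with the *slope heuristics* (Maugis and Michel, 2011b; Baudry et al., 2012). This method rests on three claims:

1. The maximized likelihood is linear in $D(m)$ for large models.
2. Its slope is the smallest penalty that prevents overfitting.
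3. Twice this penalty is optimal.

These claims were proved for Gaussian linear models by Birgé and Massart (2007), for regressograms by Arlot and Massart (2009), for projection density estimators by Lerasle (2012), and for maximum likelihood histograms by Saumard (2010). The efficiency of AIC in linear models goes back to Shibata (1981). For Gaussian mixtures, to our knowledge, the evidence is experimental; see the survey by Arlot (2019).

The difficulty is that mixture models are singular. With a fixed number of components, the likelihood ratio statistic is in general not asymptotically chi-square, and it may diverge (Hartigan, 1985; Dacunha-Castelle and Gassiat, 1999). Existing results on penalties and order selection concern the identification of a true finite order (Keribin, 2000; Gassiat and van Handel, 2013; Gassiat and Naulet, 2026), or give risk bounds up to constants (Nguyen and Nguyen, 2025). For a known variance, the order of magnitude of the number of fitted components is studied by Polyanskiy and Wu (2020) and Han et al. (2026).

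We prove the three claims for the models $\mathcal S_m$, under the smoothness, tail and bias conditions of Section 2.1. The reason is that these models behave like linear ones when $m$ is a large enough power of $n$. Near a point $x$, mixtures with standard deviation $\sigma$ can reproduce the sampling noise up to the frequency
$$
\omega(x)=\sigma^{-1}\sqrt{\ln(n\sigma f(x))},
$$
and not beyond. This gives $\omega(x)/\pi$ degrees of freedom per unit length. We show that $\omega(x)/(2\pi)$ components per unit length are both necessary and sufficient at this bandwidth. Each component is therefore worth two degrees of freedom.

Several tools have earlier sources. Mixtures with a fixed small bandwidth form the sieve studied by Geman and Hwang (1982). Local moment matching is used by Ghosal and van der Vaart (2007). Ma et al. (2024) combine it with lower bounds from trigonometric moment matrices to find the necessary number of components up to constant factors. That is the closest approximation result, but here the exact constant is needed. We obtain it from a local form of the classical positivity bound for quadrature rules (see Delsarte et al., 1977) and from a Nyquist count in the spirit of Landau (1967). For a different problem, signed uniform approximation, sharp constants and limiting parameter distributions are given by Darrow (2026).

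Section 2 states the main results. Section 3 establishes three bounds at a fixed bandwidth, from which the theorems are deduced in Section 4. Technical lemmas are proved in Appendices A and B.

## 2. Main results

### 2.1. The density classes $\mathcal F(\beta,v)$

Let $\beta,v>0$ and let $r$ be the largest integer less than $\beta$. A positive density $f$ belongs to $\mathcal F(\beta,v)$ if the following conditions hold for some $C_0>0$.

1. **Smoothness.** The derivatives of $\ln f$ up to order $r$ are bounded by $C_0(1+|x|)^{C_0}$, and for $0<|t|\le 1/e$,
$$
|(\ln f)^{(r)}(x+t)-(\ln f)^{(r)}(x)|\le C_0(1+|x|)^{C_0}\,|t|^{\beta-r}\,\big|\ln|t|\big|^{C_0}.
$$
2. **Tail.** For all $x$, $\ |\ln f(x)+x^2/(2v)|\le C_0(1+|x|)$.

Put $\psi=\sqrt f$, let $\hat\psi(\xi)=\int\psi(x)e^{-i\xi x}dx$, and define
$$
b(\omega)=\frac1{2\pi}\int_{|\xi|>\omega}|\hat\psi(\xi)|^2\,d\xi .
$$
The two conditions give $\|\psi^{(r)}(\cdot+t)-\psi^{(r)}\|_2\le C t^{\beta-r}|\ln t|^{C_0}$ for small $t>0$. Plancherel's formula on dyadic frequency bands then yields
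$$
b(\omega)\le C\omega^{-2\beta}(\ln\omega)^{2C_0}\qquad(\omega\ge3). \tag{2}
$$
Some of the results need a further condition.

3. **Regular bias (B).** For some $C$ and all large $\omega$, we have $b(\omega)\ge\omega^{-2\beta}(\ln\omega)^{-C}$. Moreover, $b(\omega')/b(\omega)\to1$ when $\omega\to\infty$ and $\omega'/\omega\to1$.

**Remark 1.** A finite Gaussian mixture with largest variance $v$ belongs to $\mathcal F(\beta,v)$ for every $\beta$. It does not satisfy (B). Lower bounds on the bias are usual in efficiency results.

**Remark 2.** For each $\beta$ there are densities in $\mathcal F(\beta,1)$ with $b(\omega)\sim c\,\omega^{-2\beta}$ and $c>0$. Take $\psi$ proportional to
$$
E(x)\Big(c_0+\sum_{k\ge1}\pm k^{-\beta-1/2}\cos kx\Big),\qquad E^2=\phi_1\Big/\sum_{k\in\mathbb Z}\phi_1(\cdot+2\pi k).
$$
For almost every choice of signs, the $j$th dyadic block of the series is uniformly $O(2^{-j\beta}\sqrt j)$ (Salem and Zygmund, 1954). This gives the first two conditions when $c_0$ is large. The functions $E(x)e^{ikx}$ are orthogonal and $\hat E$ decays rapidly, which gives the behavior of $b$.

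### 2.2. Likelihood and loss of the estimators

Fix $a\in(1/(2\beta+1),1)$ and put $M_n=\lfloor n^a\rfloor$. The criterion (1) is minimized over $\mathcal M_n=\{1,\dots,M_n\}$. For $\theta>0$, let
$$
\mathcal M_n(\theta)=\{m\in\mathcal M_n;\ m\ge n^{1/(2\beta+1)}(\ln n)^{-\theta}\}.
$$
We write
$$
\ell(g)=\sum_{i=1}^n\ln\frac{g(X_i)}{f(X_i)},\qquad R_m=\sqrt{2v\ln(n/m)},\qquad B_m=2n\,b\Big(\frac{4m}{R_m}\Big).
$$
A statement holds *with high probability* if it holds on an event whose probability tends to one, simultaneously for all indicated $m$ and $\kappa$, with uniform deterministic error bounds. The density $f$ is fixed.

**Theorem 1.** *Let $f\in\mathcal F(\beta,v)$.*

*(i) Let $1/(2\beta+1)<a'<a$. With high probability, for $n^{a'}\le m\le M_n$,*
$$
2\ell(\hat f_m)=D(m)\Big\{1+O\Big(\frac{(\ln\ln n)^2}{\ln n}\Big)\Big\},\qquad 8n\,d_H^2(f,\hat f_m)=D(m)\{1+o(1)\}.
$$

*(ii) Assume (B) and let $\theta>0$. With high probability, for $m\in\mathcal M_n(\theta)$,*
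$$
\ell(\hat f_m)=m-B_m+o(m+B_m),\qquad 4n\,d_H^2(f,\hat f_m)=(m+B_m)\{1+o(1)\}.
$$

Part (i) is a first-order form of Wilks' theorem. If $f$ is a finite Gaussian mixture, it holds for all $0<a'<a<1$.

### 2.3. Minimal and optimal penalties

The performance of a penalty is measured by
$$
Q(\kappa)=\frac{d_H^2(f,\hat f_{\hat m(\kappa)})}{\min_{m\in\mathcal M_n}d_H^2(f,\hat f_m)} .
$$
With $M_n'=\lfloor M_n/2\rfloor$, the dimension jump and slope estimators of the minimal constant are
$$
\hat\kappa_1=\inf\{\kappa\ge0;\ \hat m(\kappa)\le M_n'\},\qquad
\hat\kappa_2=n\,\frac{\gamma_n(\hat f_{M_n'})-\gamma_n(\hat f_{M_n})}{D(M_n)-D(M_n')} .
$$

**Theorem 2.** *Let $f\in\mathcal F(\beta,v)$ satisfy (B), let $0<\eta<1/2$, and write $t=2\kappa-1$.*

*(i) With high probability, for $0\le\kappa\le\frac12-\eta$, we have $\hat m(\kappa)\sim M_n$ and $Q(\kappa)\to\infty$.*

*(ii) With high probability, for $\frac12+\eta\le\kappa\le\ln n$, the number $\hat m(\kappa)$ is within a fixed power of $\ln n$ of $n^{1/(2\beta+1)}$, and*
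$$
Q(\kappa)\le\{1+o(1)\}\max(t,1/t).
$$

*(iii) In probability, $\hat\kappa_1$ and $\hat\kappa_2$ tend to $1/2$, and*
$$
Q(1)\to1,\qquad Q(2\hat\kappa_1)\to1,\qquad Q(2\hat\kappa_2)\to1 .
$$

*(iv) Suppose that $b(\omega)\sim c\,\omega^{-2\beta}$ with $c>0$, and put*
$$
m^\star=\Big\{4\beta c\,n\Big(\frac{\beta v\ln n}{4(2\beta+1)}\Big)^{\beta}\Big\}^{1/(2\beta+1)}.
$$
*With high probability, for $\kappa$ as in (ii),*
$$
\hat m(\kappa)\sim \frac{m^\star}{t^{1/(2\beta+1)}},\qquad
Q(\kappa)\sim\frac{2\beta+t}{(2\beta+1)\,t^{1/(2\beta+1)}},\qquad
\min_{m\in\mathcal M_n}d_H^2(f,\hat f_m)\sim\frac{2\beta+1}{8\beta}\,\frac{m^\star}n .
$$

In the setting of (iv), two is the only optimal multiplier of the minimal penalty. A logarithmic factor in the penalty is harmful: BIC loses a factor of order $(\ln n)^{2\beta/(2\beta+1)}$. The loss of AIC has the exact order $n^{-2\beta/(2\beta+1)}(\ln n)^{\beta/(2\beta+1)}$, and no other choice of $m\in\mathcal M_n$ removes this last logarithm.

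### 2.4. The fitted mixture

Let $\hat\sigma$, $\hat p_u$ and $\hat\mu_1\le\dots\le\hat\mu_m$ be the parameters of $\hat f_m$. Put $h_m=\pi R_m/(2m)$. Condition (B) is not needed in the next result.

**Theorem 3.** *Let $f\in\mathcal F(\beta,v)$, let $\theta>0$, and let $J$ be a bounded interval of positive length. With high probability, for $m\in\mathcal M_n(\theta)$:*

*(i) $\hat\sigma\sim\sqrt{v/8}\;m^{-1}\ln(n/m)$.*

*(ii) The measure $m^{-1}\sum_u\delta_{\hat\mu_u/R_m}$ converges weakly to the law with density $\frac2\pi\sqrt{1-x^2}$ on $[-1,1]$.*

*(iii) All but a fraction $o(1)$ of the indices $u$ with $\hat\mu_u\in J$ satisfy $\hat\mu_{u+1}-\hat\mu_u\sim h_m$ and $\hat p_u\sim h_mf(\hat\mu_u)$.*

*(iv) For $x$ outside a set of $f$-probability $o(1)$,*
$$
\max_u\frac{\hat p_u\,\phi_{\hat\sigma}(x-\hat\mu_u)}{\hat f_m(x)}\sim\sqrt{\frac{2\pi}{\ln(n/m)}} .
$$

Under (B), this applies to the mixtures selected by AIC, BIC and the slope heuristics. Most of their means in $J$ are equally spaced, whatever the modes of $f$. An optimal density estimate of this type therefore does not justify reading its individual components as clusters.

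## 3. Three bounds at a fixed bandwidth

Fix $f\in\mathcal F(\beta,v)$, $a$ and $\theta$. Put $L=\ln n$ and $\varepsilon=(\ln L)^2/L$. A bandwidth $\sigma$ is *admissible* if
$$
n^{-a}\le\sigma\le L^{\theta+2}n^{-1/(2\beta+1)}.
$$
All estimates below are for large $n$ and are uniform over admissible $\sigma$. Define
$$
\Lambda=\ln(n\sigma),\qquad \omega=\omega(\sigma)=\frac{\sqrt\Lambda}{\sigma},\qquad N=N(\sigma)=\frac1{2\pi\sigma}\int\sqrt{\ln_+(n\sigma f(x))}\,dx .
$$
Then $\Lambda\asymp L$. Lemma 1 below gives $N\asymp L/\sigma$, so that $\varepsilon N\asymp(\ln L)^2/\sigma$. By (2), there is a constant $A_0\ge3$ such that
$$
n\,b(\omega/2)\le L^{A_0-1}/\sigma. \tag{3}
$$
Let $\mathcal C_\sigma$ be the set of densities $G*\phi_\sigma$, where $G$ is a probability measure. It contains every Gaussian mixture with common standard deviation at least $\sigma$. Put $H(g)=n\int(\sqrt g-\sqrt f)^2=2n\,d_H^2(f,g)$.

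**Proposition 1.** *There is a deterministic $N'=N+o(\varepsilon N)$ for which the following holds with probability $1-O(L^{-3})$. For every $g\in\mathcal C_\sigma$ with $H(g)\le L^{A_0}/\sigma$, there are $y,z\ge0$ such that*
$$
\begin{aligned}
2H(g)&=2n\,b((1+\varepsilon)\omega)+y^2+z+o(\varepsilon N),\\
\ell(g)&\le N-2n\,b((1+\varepsilon)\omega)-(y-\sqrt{N'})^2-z/4+o(\varepsilon N).
\end{aligned}
$$

**Proposition 2.** *With probability $1-O(L^{-3})$, there is a mixture $g$ with common standard deviation $\sigma$ and at most $N+o(\varepsilon N)$ components such that*
$$
\ell(g)\ge N-2n\,b((1-\varepsilon)\omega)-o(\varepsilon N).
$$

**Proposition 3.** *A finite mixture $g$ with common standard deviation $\tau\le\sigma$ and $H(g)\le L^{A_0}/\sigma$ has at least $N-o(\varepsilon N)$ components.*

### 3.1. Localization

Put $A_1=A_0+6$. The notation $O^*(x)$ stands for $O(L^Cx)$, where the exponent $C$ depends only on $f,\beta,v,a,\theta$ and $A_1$. We then choose $A_2$ large compared with all these exponents, and $A_3$ large compared with $A_2$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$.

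Set
$$
s=\sigma L^2,\qquad w=\sigma L^{A_1},\qquad w'=w+2\sigma L,\qquad d=\lceil10L^{A_1+1}\rceil .
$$
Partition $\mathbb R$ into consecutive *windows* $I_j$ of length $w$, with centers $x_j$. The offset of the partition is deterministic and is chosen in Section 3.2. Let $I_j^\circ$ be obtained by removing a length $\sigma L^3$ from each end of $I_j$, and let $I_j^+$ be the $\sigma L$-neighborhood of $I_j$. Put
$$
f_j=f(x_j),\qquad \Lambda_j=\ln(n\sigma f_j),\qquad\delta_j=e^{-\Lambda_j/2},\qquad \chi_j=\mathbf 1_{I_j^\circ}*\phi_s .
$$
The function $\chi_j$ takes values in $[0,1]$. It has negligible Gaussian tails outside $I_j$, and $1-\chi_j$ is negligible at the points of $I_j$ farther than $2\sigma L^3$ from its ends. Admissibility gives $\sigma^\beta=O^*((n\sigma)^{-1/2})$. Since $f$ is bounded, $\sigma^\beta=O^*(\delta_j)$.

A window is called *core* if $\Lambda_j\ge2A_3\ln L$, *far* if $\Lambda_j\le-2A_3\ln L$, and *edge* otherwise. Thus $\delta_j\le L^{-A_3}$ on core windows. The local frequency limits are
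$$
\omega_j^+=\sigma^{-1}\sqrt{\max(\Lambda_j,0)+6A_3\ln L},\qquad \omega_j^-=\sigma^{-1}\sqrt{\Lambda_j-2A_3\ln L},
$$
the second being defined for core windows only. Let $R=\sqrt{2v\Lambda}$. Let $T$ be a large enough multiple of $\sqrt L$ that $T\ge2R$ and $\mathbb P(|X_1|>T-1)\le n^{-2}$.

**Lemma 1.** *(a) Let $h$ be $f$ or $\psi$. For $|x|\le L$ and $|t|\le3w$,*
$$
h(x+t)=h(x)\{P(t)+O^*(\sigma^\beta)\}=h(x)\{1+O^*(\sigma^{\beta\wedge1})\},
$$
*where $P$ is a polynomial of degree at most $r$, with $P(0)=1$ and coefficients $O^*(1)$.*

*(b) For some $C_1$, the windows with $|x_j|\le R-C_1$ are core and those with $|x_j|\ge R+C_1$ are far. In particular, there are $O(\sqrt L/w)$ core windows and $O(1/w)$ edge windows.*

*(c) We have $N\sim\sqrt{v/8}\,\Lambda/\sigma$ and*
$$
\sum_{j\ \mathrm{core}}\frac{w\,\omega_j^\pm}{2\pi}=N+O\Big(\frac{\ln L}\sigma\Big).
$$
*For $|t|\le1/2$, both $N((1+t)\sigma)/N(\sigma)$ and $\omega((1+t)\sigma)/\omega(\sigma)$ equal $(1+t)^{-1}+O(1/L)$.*

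*Proof.* Part (a) follows from Taylor's formula for $\ln f$.

For the other parts, let $y=\Lambda+O(\ln L)$. If $C_1$ is large, the tail condition gives $y+\ln f(x)\ge(R^2-x^2)/(4v)$ for $|x|\le R-C_1$, and the reverse inequality for $|x|\ge R+C_1$. This proves (b).

Let $\Phi(y)=\int(y+\ln f)_+^{1/2}$. The tail condition and the substitution $x=Rx'$ give $\Phi(\Lambda)\sim\pi R^2/(2\sqrt{2v})$. Treating separately the set $||x|-R|\le C_1$, we also get
$$
|\Phi(y)-\Phi(\Lambda)|\le C|y-\Lambda|\int_{-R}^R\frac{dx}{\sqrt{R^2-x^2}}+C|y-\Lambda|^{1/2}\le C(1+|y-\Lambda|).
$$
By (a), $\ln f$ varies by $o(1)$ on each window that contributes. The non-core windows contribute $O(\sqrt{\ln L})$ to $\Phi(y)$. Since $N=\Phi(\Lambda)/(2\pi\sigma)$, part (c) follows. ∎

The expected number of observations is $O(L^{2A_3}/\sigma)$ in the edge windows and $O(L^{1-2A_3}/\sigma)$ in the far windows. By Markov's inequality, with probability $1-O(L^{-3})$,
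$$
\max_i|X_i|\le T,\qquad \#\{X_i\text{ in edge windows}\}\le \frac{L^{2A_3+4}}\sigma,\qquad \#\{X_i\text{ in far windows}\}\le \frac{L^{-A_3}}\sigma. \tag{4}
$$

For a nonnegative integrable $g$, define
$$
\ell_j(g)=\sum_{X_i\in I_j}\ln\frac gf(X_i)-n\int_{I_j}(g-f),\qquad H_j(g)=n\int_{I_j}(\sqrt g-\sqrt f)^2 .
$$
If $g$ is a density, then $\ell(g)=\sum_j\ell_j(g)$. In general, $\ln x\le x-1$ gives $\ell(g/\!\int g)\ge\sum_j\ell_j(g)$. We also put
$$
\langle h,h'\rangle_j=n\int_{I_j}\frac{hh'}f,\qquad \nu_j(h)=\sum_{X_i\in I_j}\frac hf(X_i)-n\int_{I_j}h .
$$
The variable $\nu_j(h)$ is centered, with variance at most $\|h\|_j^2$.

A function $h$ on a core window is *moderate* if $\sup_{I_j}|h/f|=O^*(\delta_j)$. It then satisfies $\|h\|_j=O^*(1)$. Let $P_j$ be the Taylor polynomial of $f$ of degree $r$ at $x_j$. By Lemma 1(a), $f-P_j$ is moderate.

Let $\Pi_d$ be the space of polynomials of degree at most $d$. Expansion in Legendre polynomials gives, for $q\in\Pi_d$ on $I_j$,
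$$
\|q\|_\infty\le(d+1)\,w^{-1/2}\|q\|_2,\qquad\text{hence}\qquad\|q\|_\infty\le(d+1)^2\,w^{-1}\|q\|_1 . \tag{5}
$$
In particular, every $q\in\Pi_d$ with $\|q\|_j=1$ is moderate.

Finally, $|g-f|\le(\sqrt g-\sqrt f)^2+2\sqrt f\,|\sqrt g-\sqrt f|$. If $I_j$ is core and $H_j(g)\le L^{A_2}$, the Cauchy–Schwarz inequality therefore gives
$$
\int_{I_j}|g-P_j|=O^*(L^{A_2/2}\delta_j\,wf_j). \tag{6}
$$

**Lemma 2.** *The following holds with probability $1-O(L^{-3})$. Let $g=G*\phi_\sigma$, where $G$ is a positive measure of mass at most 2. Let $I_j$ be a core window with $H_j(g)\le L^{A_2}$, and let $q\in\Pi_d$ satisfy $|g-q|=O^*(L^{-A_3}\delta_jf_j)$ on $I_j$. Then*
$$
\ell_j(g)=\nu_j(q-f)-\tfrac12\|q-f\|_j^2+o(1),\qquad 2H_j(g)=\tfrac12\|q-f\|_j^2+o(1).
$$

*Proof.* Apply Lemma 5 to the family formed by $f-P_j$ and an orthonormal basis of $(\Pi_d,\|\cdot\|_j)$. By Lemma 3(a), $g$ equals an element of $\Pi_d$ on $I_j$, up to a negligible error. Then (5) and (6) give
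$$
\sup_{I_j}|g/f-1|=O^*(L^{A_2/2}\delta_j).
$$
Up to a negligible error, $g-f$ is thus a combination of our family with coefficients $O^*(L^{A_2/2})$. Lemma 5(a) yields
$$
\sum_{X_i\in I_j}(g/f-1)^2(X_i)=\|g-f\|_j^2+O^*(L^{A_2-A_3}).
$$
Expanding the logarithm and the square root gives both formulas with $g$ in place of $q$, with errors $O^*(L^{3A_2/2-A_3})$.

The difference $g-q$ is also in $\Pi_d$ up to a negligible error, and its norm is $O^*(L^{-A_3})$. By Lemma 5(a), replacing $g$ with $q$ changes the right-hand sides by $o(1)$. ∎

### 3.2. Proof of Proposition 1

Call a window *regular* if $H_{j-1}(g)$, $H_j(g)$ and $H_{j+1}(g)$ are at most $L^{A_2}$. At most $3L^{A_0-A_2}/\sigma$ windows are irregular. A sum of terms $O^*(1)$ over these windows is therefore $o(1/\sigma)$. Write $g=G*\phi_\sigma$. For a regular core or edge window,
$$
nG(I_j^+)\le2n\int_{I_{j-1}\cup I_j\cup I_{j+1}}g\le C(nwf_j+L^{A_2}). \tag{7}
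$$
Let $\mathcal R$ be the set of regular core windows.

**Windows outside $\mathcal R$.** A window without observations satisfies $\ell_j(g)\le-H_j(g)+2n\int_{I_j}f$. We use this for the empty far windows. For the other far windows and for the irregular core or edge windows, we use Lemma 6(b) with $M=n$, at a cost $O^*(1)$ each. For the $O(1/w)$ regular edge windows, (7) allows $M=L^{3A_3}$. With (4), this gives
$$
\sum_{j\notin\mathcal R}\ell_j(g)\le-\frac12\sum_{j\notin\mathcal R}H_j(g)+O\Big(\frac{(\ln L)^{3/2}}{\sigma}\Big). \tag{8}
$$

**Local approximation spaces.** For a core window, consider the real $w'$-periodic trigonometric polynomials with frequencies at most $\omega_j^+$ and coefficients of modulus at most $n$. Replace each one by its Taylor polynomial of degree $d$ at $x_j$, and add an arbitrary term $\lambda P_j$ with $0\le\lambda\le1$. The resulting set $\mathcal Q_j\subset\Pi_d$ is compact and convex. Its span $V_j$ has dimension at most $w'\omega_j^+/\pi+2$.

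Let $q_j^*$ be the projection of $f$ on $\mathcal Q_j$ for $\|\cdot\|_j$, and let $\zeta_j=f-q_j^*$. These functions are deterministic. Since $P_j\in\mathcal Q_j$, we have $\|\zeta_j\|_j=O^*(1)$.

For $j\in\mathcal R$, Lemma 3(a) and (7) provide $q_j\in\mathcal Q_j$ with $|g-q_j|=O^*(L^{-3A_3}\delta_jf_j)$ on $I_j$. Hence Lemma 2 applies with $q=q_j$. By convexity,
$$
\|q_j-f\|_j^2=\|\zeta_j\|_j^2+\|q_j-q_j^*\|_j^2+t_j,\qquad t_j\ge0. \tag{9}
$$

**Bias.** Let $\Delta^+$ be the filter of Lemma 4. For a uniform random offset, each point lies outside $\bigcup_jI_j^\circ$ with probability $2L^{3-A_1}$. We fix an offset for which the complement of $\bigcup_jI_j^\circ$ carries at most this fraction of $\|\Delta^+\psi\|_2^2$. By (3) and Lemma 4(a), its contribution to $n\|\Delta^+\psi\|_2^2$ is $o(1/\sigma)$.

We have $\omega_j^+\le\omega\{1+o(\varepsilon)\}$. Up to negligible errors, $\Delta^+$ therefore annihilates the trigonometric polynomials above, as well as $P_j$. Its kernel has negligible tails beyond $\sigma L^3$. On $I_j^\circ$, it follows that $\Delta^+f=\Delta^+(\zeta_j\mathbf 1_{I_j})$ up to a negligible error. Since $\Delta^+$ is a contraction of $L^2(\mathbb R)$, Lemma 1(a) gives
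$$
\|\zeta_j\|_j^2\ge n\int_{I_j^\circ}\frac{(\Delta^+f)^2}f-o(1).
$$
We sum over the core windows, apply Lemma 4(a,b), and remove the irregular windows. This gives
$$
\frac12\sum_{j\in\mathcal R}\|\zeta_j\|_j^2\ge2n\,b((1+\varepsilon)\omega)-\frac1\sigma. \tag{10}
$$

**Stochastic terms.** Put $y^2=\frac12\sum_{j\in\mathcal R}\|q_j-q_j^*\|_j^2$. Apply Lemma 5(b) to orthonormal bases of the $V_j$. By Lemma 1(c), the sum of the corresponding $\nu_j(e)^2$ is at most $2N'$, with $N'=N+O(\sigma^{-1}\ln L)$. Hence
$$
\sum_{j\in\mathcal R}\nu_j(q_j-q_j^*)\le2\sqrt{N'}\,y. \tag{11}
$$
By Markov's inequality, with probability $1-O(L^{-3})$,
$$
\sum_{j\ \mathrm{core},\ \zeta_j\ne0}\frac{\nu_j(\zeta_j)^2}{\|\zeta_j\|_j^2}\le \frac{L^{4-A_1}}\sigma.
$$
Lemma 2 and (9) give $\sum_{j\in\mathcal R}\|\zeta_j\|_j^2\le5L^{A_0}/\sigma$. The Cauchy–Schwarz inequality then yields
$$
\sum_{j\in\mathcal R}|\nu_j(\zeta_j)|=o(1/\sigma). \tag{12}
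$$

**Conclusion.** Put
$$
z=\Big\{\frac12\sum_{j\in\mathcal R}(\|\zeta_j\|_j^2+t_j)-2n\,b((1+\varepsilon)\omega)+\frac1\sigma\Big\}+2\sum_{j\notin\mathcal R}H_j(g).
$$
By (10), both terms are nonnegative. Lemma 2 and (9) give the formula for $2H(g)$. Together with (8), (11) and (12), they also give
$$
\ell(g)\le2\sqrt{N'}\,y-y^2-2n\,b((1+\varepsilon)\omega)-z/4+o(\varepsilon N).
$$
Completing the square proves the proposition. ∎

### 3.3. Proof of Proposition 2

**A continuous mixture.** For a core window, let $k_j=\lfloor w\omega_j^-/(2\pi)\rfloor$. Let $e_{jl}$, $1\le l\le2k_j$, be the functions
$$
\sqrt{\frac{2f_j}{nw}}\;\chi_j(x)\cos\frac{2\pi kx}w,\qquad \sqrt{\frac{2f_j}{nw}}\;\chi_j(x)\sin\frac{2\pi kx}w,\qquad1\le k\le k_j .
$$
They are moderate, and $\sum_l\|e_{jl}\|_j^2=2k_j\{1+O(L^{3-A_1})\}$. Put $Z_{jl}=\nu_j(e_{jl})$ and $W_j=\sum_lZ_{jl}e_{jl}$. By Lemmas 5 and 1(c), with probability $1-O(L^{-3})$,
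$$
Z_{jl}=O^*(1),\qquad\sum_{j,l}Z_{jl}^2=2N+O(\sigma^{-1}\ln L).
$$
The trigonometric system is orthogonal on $I_j$, and $0\le\chi_j\le1$. Hence $\|W_j\|_j^2\le\sum_lZ_{jl}^2+o(1)$. Since $\nu_j(W_j)=\sum_lZ_{jl}^2$, we obtain
$$
\sum_{j\ \mathrm{core}}\big\{\nu_j(W_j)-\tfrac12\|W_j\|_j^2\big\}\ge N-O(\sigma^{-1}\ln L). \tag{13}
$$

We have $\exp\{(\sigma\omega_j^-)^2/2\}=L^{-A_3}/\delta_j$. By Lemma 3(c), $W_j=\phi_\sigma*\tilde W_j$ for a real function satisfying $|\tilde W_j|=O^*(L^{-A_3})f_j\chi_j$.

Let $U$ be the union of the windows that meet $[-R-C_1-1,R+C_1+1]$. With $\tilde f$ from Lemma 4(c), the function $\tilde f+\sum_j\tilde W_j$ lies between $f/2$ and $2f$ on $U$. Its restriction to $U$ is the density of a positive measure $G_1$ of mass at most 2. Put $g_1=G_1*\phi_\sigma$ and $\zeta=\Delta^-f$. Up to negligible errors,
$$
g_1-f=W_j-\zeta\ \text{ on core windows},\qquad g_1-f=-\zeta\ \text{ on edge windows}.
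$$

**Discretization.** Apply Lemma 3(b) to the restriction of $G_1$ to each $I_j\subset U$, with frequency $\omega_j^+$. The set $U$ contains $O(1/w)$ non-core windows, on which $\sigma\omega_j^+=O(\sqrt{\ln L})$. By Lemma 1(c), we obtain a positive measure $G_2$ with at most $N+O(\sigma^{-1}\ln L)$ atoms.

Put $g_2=G_2*\phi_\sigma$. Adjacent values of $\Lambda_j$ in $U$ differ by $o(1)$. On every core or edge window, we therefore have
$$
|g_2-g_1|=O^*\big(L^{-3A_3}\min(\delta_j,1)\,f_j\big).
$$

**Core windows.** Here $H_j(g_2)=O^*(1)$. Apply Lemma 2 with a polynomial $q$ negligibly close to $g_1$. It gives
$$
\ell_j(g_2)=\nu_j(W_j)-\tfrac12\|W_j\|_j^2-\tfrac12\|\zeta\|_j^2+\nu_j\Big(\sum_l\langle e_{jl},\zeta\rangle_j\,e_{jl}-\zeta\Big)+o(1).
$$
The argument of the last $\nu_j$ is deterministic and moderate. By Lemma 5(b), these terms sum to $O(\sigma^{-3/4})$. Using (13) and Lemma 4(a,b), we get
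$$
\sum_{j\ \mathrm{core}}\ell_j(g_2)\ge N-2n\,b((1-\varepsilon)\omega)-O(\sigma^{-1}\ln L).
$$

**Edge and far windows.** On edge windows, $g_2/f-1=O^*(L^{-3A_3})$. By (4), their terms $\ell_j(g_2)$ sum to $o(1/\sigma)$. Since $G_1$ has density at most $2f$ and the discretization preserves the mass of each window, the integral of $ng_2$ over the far windows is also $o(1/\sigma)$.

Add an atom of weight $1/n$ at each observation in a far window, and call the resulting function $g_3$. By (4), this adds $o(1/\sigma)$ components and increases $n\int g_2$ by $o(1/\sigma)$. It decreases none of the logarithmic terms. At each of these observations,
$$
g_3(X_i)\ge(n\sigma\sqrt{2\pi})^{-1}\ge f(X_i).
$$
Thus $\sum_j\ell_j(g_3)\ge\sum_{j\ \mathrm{core}}\ell_j(g_2)-o(1/\sigma)$. The mixture $g=g_3/\!\int g_3$ has the required properties. ∎

### 3.4. Proof of Proposition 3

Write $g=G*\phi_\tau$ with $G=\sum_up_u\delta_{\mu_u}$. Call a core window *good* if $H_j(g)\le L^{A_2}$. Fix a good window with $k_j\ge1$, where $k_j$ is as in Section 3.3.

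Let $|\xi|\le\omega_j^-$ and $h(x)=\chi_j(x)e^{i\xi x}$. By Lemma 3(c), $h=\phi_\tau*\tilde h$ with $|\tilde h|\le2L^{-A_3}\delta_j^{-1}\chi_j$. Also $P_j=\phi_\tau*\tilde P_j$, where
$$
\tilde P_j=\sum_k\frac{(-\tau^2/2)^k}{k!}P_j^{(2k)}=f_j\{1+O^*(\sigma)\}\quad\text{on }I_j .
$$
By Fubini's theorem, $\int h\,dG-\int h\tilde P_j=\int\tilde h\,(g-P_j)$. The right-hand side is controlled by (6), since the contribution from outside $I_j$ is negligible.

For $\mu_u\in I_j$, put $\alpha_u=p_u\chi_j(\mu_u)/(wf_j)$. We have shown that
$$
\sum_{\mu_u\in I_j}\alpha_u\,e^{i\xi\mu_u}=\frac1w\int_{I_j}\chi_j(x)e^{i\xi x}dx+O^*(L^{A_2/2-A_3}). \tag{14}
$$
Consider the Fejér kernel
$$
F(x)=\Big(\frac{\sin(\pi k_jx/w)}{k_j\sin(\pi x/w)}\Big)^2 .
$$
Its frequencies are at most $\omega_j^-$, its Fourier coefficients are nonnegative with sum $F(0)=1$, and its mean is $1/k_j$. Since $k_j=O^*(1)$, formula (14) gives
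$$
\sum_{\mu_u\in I_j}\alpha_u\ge1-L^{-2},\qquad\sum_{\mu_u\in I_j}\alpha_uF(\mu_u-x)\le\frac{1+L^{-2}}{k_j}\quad(x\in\mathbb R). \tag{15}
$$
Taking $x=\mu_u$ shows that $\alpha_u\le(1+L^{-2})/k_j$. The number $m_j$ of means in $I_j$ therefore satisfies
$$
m_j\ge(1-2L^{-2})\,k_j. \tag{16}
$$
This is also true when $k_j=0$. At most $L^{A_0-A_2}/\sigma$ core windows are not good, so Lemma 1(c) gives
$$
\sum_{j\ \mathrm{good}}k_j=N+O(\sigma^{-1}\ln L). \tag{17}
$$
The proposition follows from (16) and (17). ∎

## 4. Proofs of the main theorems

### 4.1. Proof of Theorem 1

Take a geometric grid of admissible bandwidths with ratio $1+1/L$. It has $O(L^2)$ points. With probability tending to one, Propositions 1 and 2 hold at every grid point and Lemma 6(c) holds. We work on this event.

Let $m\in\mathcal M_n(\theta)$. By continuity and Lemma 1(c), there is an admissible $\bar\sigma$ with $N(\bar\sigma)=m$. It satisfies
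$$
\bar\sigma\sim\sqrt{v/8}\;\frac{\ln(n/m)}m,\qquad\bar\omega:=\omega(\bar\sigma)\sim\frac{4m}{R_m}. \tag{18}
$$
Let $\sigma_1,\sigma_2,\sigma_3$ be the grid points nearest to $(1-\varepsilon)\bar\sigma$, $(1+\varepsilon)\bar\sigma$ and $(1+5\varepsilon)\bar\sigma$. Up to $o(\varepsilon)$, the ratios $N(\sigma_i)/m$ and $\omega(\sigma_i)/\bar\omega$ equal $1+\varepsilon$, $1-\varepsilon$ and $1-5\varepsilon$ for $i=1,2,3$ respectively.

The mixture of Proposition 2 at $\sigma_2$ thus belongs to $\mathcal S_m$, and
$$
\ell(\hat f_m)\ge(1-2\varepsilon)m-2n\,b((1-3\varepsilon)\bar\omega). \tag{19}
$$
By (3) and Lemma 6(c), $H(\hat f_m)\le L^{A_0}/\sigma_i$ for $i=1,2,3$.

If $\hat\sigma\le\sigma_1$, Proposition 3 would require more than $m$ components. If $\hat\sigma\ge\sigma_3$, Proposition 1 at $\sigma_3$ would give
$$
\ell(\hat f_m)\le(1-4\varepsilon)m-2n\,b((1-3\varepsilon)\bar\omega),
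$$
which contradicts (19). Hence
$$
\sigma_1<\hat\sigma<\sigma_3. \tag{20}
$$
We may now apply Proposition 1 at $\sigma_1$. It gives
$$
\ell(\hat f_m)\le(1+2\varepsilon)m-2n\,b((1+3\varepsilon)\bar\omega)-(y-\sqrt{N'})^2-z/4, \tag{21}
$$
with $N'\sim m$. Comparing with (19), we find
$$
(y-\sqrt{N'})^2+z/4\le4\varepsilon m+2n\big\{b((1-3\varepsilon)\bar\omega)-b((1+3\varepsilon)\bar\omega)\big\}.
$$

In case (i), the bound (2) shows that all the bias terms, including $B_m$, are $o(\varepsilon m)$. In case (ii), condition (B) and (18) show that $2n\,b((1\pm3\varepsilon)\bar\omega)\sim B_m$. In both cases, (19) and (21) give the formula for $\ell(\hat f_m)$.

In both cases we also get $y^2=m+o(m+B_m)$ and $z=o(m+B_m)$. The first identity of Proposition 1 then gives the formula for $2H(\hat f_m)=4n\,d_H^2(f,\hat f_m)$. ∎

The same argument gives a bound for the whole model. Under (B), for $m\in\mathcal M_n(\theta)$,
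$$
\inf_{g\in\mathcal S_m}4n\,d_H^2(f,g)\ge B_m-o(m+B_m). \tag{22}
$$
Indeed, if $H(g)>L^{A_0}/\sigma_1$, this follows from (3). Otherwise Proposition 3 shows that $g\in\mathcal C_{\sigma_1}$, and Proposition 1 applies.

### 4.2. Proof of Theorem 2

Minimizing (1) amounts to minimizing $\Gamma(m)=2\kappa m-\ell(\hat f_m)$. By Theorem 1(ii), on $\mathcal M_n(\theta)$,
$$
\Gamma(m)=tm+B_m+o(m+B_m), \tag{23}
$$
where the remainder does not depend on $\kappa$.

**Small models.** Let $m_1=\lceil n^{1/(2\beta+1)}\rceil$. By (2), there is a constant $C_2$ such that $2Lm_1+B_{m_1}\le m_1L^{C_2}$. By (B), we can choose $\theta\ge2$ so that $m_0=\min\mathcal M_n(\theta)$ satisfies $B_{m_0}\ge m_1L^{C_2+1}$.

Let $m\le m_0$. Since the models are nested,
$$
\Gamma(m)\ge-\ell(\hat f_{m_0})\sim B_{m_0}.
$$
By (22), $4n\,d_H^2(f,\hat f_m)\ge\{1-o(1)\}B_{m_0}$. Comparison with $m_1$ shows that such an $m$ minimizes neither the criterion, for $0\le\kappa\le L$, nor the loss. Both minimizations can be restricted to $\mathcal M_n(\theta)$.

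**Proof of (i).** Here $t\le-2\eta$. By (23), $\Gamma(m)\ge tm-o(M_n)$, whereas $\Gamma(M_n)=tM_n+o(M_n)$. Hence $\hat m(\kappa)\sim M_n$. Its loss is of order $M_n/n$, while the smallest loss is at most $m_1L^{C_2}/n$.

**Proof of (ii).** Here $t\ge2\eta$, so $\Gamma(m)\sim tm+B_m$ uniformly. Comparison with $m_1$ gives $\hat m(\kappa)=O(m_1L^{C_2})$. The bound on $Q$ follows from Theorem 1(ii) and
$$
\min(t,1)(m+B_m)\le tm+B_m\le\max(t,1)(m+B_m).
$$

**Proof of (iii).** Since $\eta$ is arbitrary, (i) and (ii) give $\hat\kappa_1\to1/2$. Theorem 1(i) gives $\hat\kappa_2\to1/2$. The bound in (ii) holds simultaneously in $\kappa$, so it applies to $1$, $2\hat\kappa_1$ and $2\hat\kappa_2$.

**Proof of (iv).** For $m_0\le m\le m_1L^{C_2+1}$, we have $\ln(n/m)\sim2\beta L/(2\beta+1)$. Therefore $B_m\sim(m^\star)^{2\beta+1}m^{-2\beta}/(2\beta)$. Writing $m=x\,t^{-1/(2\beta+1)}m^\star$, we get
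$$
\Gamma(m)\sim t^{2\beta/(2\beta+1)}\,m^\star\Big(x+\frac{x^{-2\beta}}{2\beta}\Big).
$$
The last factor is strictly convex, with its minimum at $x=1$. This gives the equivalent of $\hat m(\kappa)$. The same computation with $t=1$ gives the minimum of $m+B_m$. Theorem 1(ii) yields the other two formulas. ∎

### 4.3. Proof of Theorem 3

Part (i) follows from (18) and (20). For the other parts, apply Section 3.4 to $\hat f_m$ with $\sigma=\sigma_3$.

**Proof of (ii).** When $x_j/R_m$ stays in a compact subinterval of $(-1,1)$, the tail condition and (18) give
$$
k_j\sim\frac{2mw}{\pi R_m}\sqrt{1-(x_j/R_m)^2}.
$$
Only $o(1/w)$ core windows are not good. By (16), the empirical measure of each such subinterval is at least its semicircle measure minus $o(1)$. Both measures have total mass one, which proves (ii).

**Proof of (iii).** The windows meeting $J$ satisfy $k_j\sim w/h_m$. By (17),
$$
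\sum_{j\ \mathrm{good}}\{m_j-(1-2L^{-2})k_j\}+\sum_{j\ \text{not good}}m_j=O(\varepsilon m)=o(1/h_m),
$$
and all the terms are nonnegative by (16). So all but a fraction $o(1)$ of the windows meeting $J$ are good and satisfy $m_j\sim k_j$. These windows contain all but a fraction $o(1)$ of the means in $J$.

Fix one of them. It contains $\{1+o(1)\}k_j$ means, whose weights $\alpha_u$ are at most $\{1+o(1)\}/k_j$ and have sum at least $1-o(1)$. Thus all but $o(k_j)$ of them satisfy $\alpha_u\sim1/k_j$. Call these means *full*.

For two full means, (15) gives $F(\hat\mu_u-\hat\mu_{u'})=o(1)$. Since
$$
F(x)\ge\Big(\frac{\sin(\pi k_jx/w)}{\pi k_jx/w}\Big)^2,
$$
their distance is at least $\{1-o(1)\}w/k_j$. There are $\{1-o(1)\}k_j$ full means in a length $w$. Hence all but $o(k_j)$ of their consecutive gaps are equivalent to $w/k_j\sim h_m$.

The other means affect only $o(k_j)$ gaps. By separation, only $o(k_j)$ full means lie within $2\sigma L^3$ of the ends of the window. For the remaining ones, $\chi_j(\hat\mu_u)\to1$, so $\hat p_u\sim h_mf(\hat\mu_u)$.

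**Proof of (iv).** Let $x\in J$ lie in one of these windows, at distance at least $3\sigma L^3$ from its ends. By (15), every component within $\sigma L$ of $x$ has weight at most $\{1+o(1)\}h_mf(x)$. The other components are negligible at $x$.

Outside a subset of $J$ of measure $o(1)$, there is a full mean within $h_m=o(\hat\sigma)$ of $x$. We also have $\hat f_m(x)\sim f(x)$ outside such a subset, because $d_H(f,\hat f_m)\to0$. The largest posterior probability is therefore equivalent to
$$
\frac{h_m}{\hat\sigma\sqrt{2\pi}}\sim\sqrt{\frac{2\pi}{\ln(n/m)}} .
$$
The event of Section 4.1 does not depend on $J$. Letting $J$ increase slowly to $\mathbb R$ completes the proof. ∎

## 5. Conclusion

For univariate Gaussian mixtures with a common variance, and under the conditions of Section 2.1, the number of parameters is the exact first-order measure of overfitting. The minimal penalty is $D(m)/(2n)$, the optimal one is $D(m)/n$, and the slope heuristics recovers it from the data. The selected mixture resembles a Riemann sum on a regular grid, so a clustering based on it should merge components.

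The results concern global maximizers of the likelihood and a fixed true density. They do not cover unequal variances or higher dimensions. The proof relies on the agreement between the Fejér lower bound and the number of nodes of Gauss quadrature, which is specific to the setting treated here.

## Appendix A. Gaussian kernel properties

**Lemma 3.** *Let $0\le\varpi\le L/\sigma$, and let $G$ be a positive measure of mass at most 2.*

*(a) There is a real $w'$-periodic trigonometric polynomial $q$, with frequencies at most $\varpi$ and coefficients of modulus at most $G(I_j^+)/w'$, such that*
$$
|G*\phi_\sigma-q|\le C\sigma^{-1}\big\{G(I_j^+)\,e^{-\sigma^2\varpi^2/2}+e^{-L^2/2}\big\}\quad\text{on }I_j .
$$
*Any trigonometric polynomial with these frequencies and coefficients at most $n$ is negligibly close on $I_j$ to its Taylor polynomial of degree $d$ at $x_j$. In particular, $G*\phi_\sigma$ is negligibly close on $I_j$ to an element of $\Pi_d$.*

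*(b) If $G$ has a density supported by $I_j$, there is a positive measure $G'$ on $I_j$, with the same mass and at most $w'\varpi/(2\pi)+1$ atoms, such that*
$$
|(G-G')*\phi_\sigma|\le C\sigma^{-1}G(I_j)\,e^{-\sigma^2\varpi^2/2}\quad\text{on }I_j^+ .
$$
*The difference is negligible outside $I_j^+$.*

*(c) Let $0<\tau\le\sigma$, $|\xi|\le L/\sigma$, and let $\chi$ be $\phi_s$ or $\chi_j$. Then $\chi(x)e^{i\xi x}=(\phi_\tau*\tilde h)(x)$, with $|\tilde h|\le2e^{\sigma^2\xi^2/2}\chi$.*

*Proof.* Let $\xi_k=2\pi k/w'$. Poisson's summation formula gives, for $|x|\le w+\sigma L$,
$$
\Big|\phi_\sigma(x)-\frac1{w'}\sum_{|\xi_k|\le\varpi}e^{-\sigma^2\xi_k^2/2}e^{i\xi_kx}\Big|\le C\sigma^{-1}e^{-\sigma^2\varpi^2/2}. \tag{24}
$$
Indeed, the other translates $\phi_\sigma(x+kw')$ sum to at most $C\sigma^{-1}e^{-L^2/2}$, and the omitted frequencies satisfy the stated bound.

Integrating (24) against the restriction of $G$ to $I_j^+$ proves the first claim of (a). The Taylor remainder of $e^{i\xi_kx}$ on $I_j$ is at most $(e/20)^d$. This proves the second claim, and the third follows by taking $\varpi=L/\sigma$.

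For (b), let $k=\lfloor w'\varpi/(2\pi)\rfloor$ and change the variable to $t=\tan(\pi(x-x_j)/w')$. Trigonometric polynomials of degree at most $k$ become $(1+t^2)^{-k}$ times polynomials of degree at most $2k$. Apply Gauss quadrature with $k+1$ nodes to $(1+t^2)^{-k}dG$, and multiply its weights by $(1+t^2)^k$. The resulting positive measure $G'$ has the same trigonometric moments as $G$ up to order $k$. The claim follows from (24).

For (c) with $\chi=\phi_s$, a Fourier transform shows that one can take
$$
\tilde h(x)=e^{\tau^2\xi^2/2}\,e^{i\xi x}\,\phi_{s'}(x-i\tau^2\xi),\qquad s'^2=s^2-\tau^2 .
$$
The modulus of the last factor is $\exp\{\tau^4\xi^2/(2s'^2)\}\,\phi_{s'}(x)\le2\phi_s(x)$. Integrating translates over $I_j^\circ$ gives the result for $\chi_j$. ∎

For $\varpi=(1\pm\varepsilon/2)\omega$, define
$$
K^\pm(x)=\frac{e^{-x^2/(2s^2)}}{2\pi}\int_{-\varpi}^{\varpi}e^{i\xi x}d\xi,\qquad\Delta^\pm h=h-K^\pm*h .
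$$
We have $\|K^\pm\|_1=O^*(1)$. The tails of $K^\pm$ beyond $\sigma L^3$ are negligible, even against polynomial weights.

The Fourier multiplier of $\Delta^\pm$ is $1-\mathbf 1_{[-\varpi,\varpi]}*\phi_{1/s}$, with values in $[0,1]$. For $|\xi|\le\varpi-1/(\sigma L)$, it is negligible together with its derivatives of any fixed order. For $|\xi|\ge\varpi+1/(\sigma L)$, it is negligibly close to 1. Note that $1/(\sigma L)=o(\varepsilon\omega)$.

**Lemma 4.** *(a) Up to negligible terms, $b((1+\varepsilon)\omega)\le\|\Delta^\pm\psi\|_2^2\le b((1-\varepsilon)\omega)$.*

*(b) On $[-T,T]$, $\Delta^\pm f=O^*(\sigma^\beta f)$. For every measurable $E\subset[-T,T]$,*
$$
n\int_E\frac{(\Delta^\pm f)^2}f=4n\int_E(\Delta^\pm\psi)^2+o(1/\sigma).
$$
*The non-core windows contribute $o(1/\sigma)$ to $n\|\Delta^\pm\psi\|_2^2$.*

*(c) We have $K^-*f=\phi_\sigma*\tilde f$, where $\tilde f$ is real, $|\tilde f|\le n$ on $\mathbb R$, and $\tilde f=f\{1+o(1)\}$ on $[-T,T]$.*

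*Proof.* Part (a) follows from Plancherel's formula.

For (b), fix $|x|\le T$. By Lemma 1(a), write $\psi(x+t)=p(t)+\rho(t)$ for $|t|\le3w$, where $p$ is a polynomial and $\rho=O^*(\sigma^\beta\psi(x))$. Then
$$
f(x+t)=p(t)^2+2\psi(x)\rho(t)+O^*(\sigma^{\beta+\beta\wedge1}f(x)).
$$
The filters annihilate $p$ and $p^2$ up to negligible errors. These errors can be absorbed because $f(x)\ge n^{-C}$. Hence
$$
\Delta^\pm\psi=O^*(\sigma^\beta\psi),\qquad\Delta^\pm f=2\psi\,\Delta^\pm\psi+O^*(\sigma^{\beta+\beta\wedge1}f).
$$
Since $n\sigma^{2\beta}=O^*(1/\sigma)$, the integral identity follows. The non-core part of $[-T,T]$ contributes $O^*(\sigma^{2\beta}L^{2A_3}/\sigma)=o(1/\sigma)$. The complement of $[-T,T]$ contributes $o(1)$, by the choice of $T$ and the bounds on $K^\pm$.

For (c), integrate Lemma 3(c) over $\xi$. This gives $K^-=\phi_\sigma*\tilde K$, with $\tilde K$ real and, for some $c'>0$,
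$$
|\tilde K|=O^*(e^{\sigma^2\varpi^2/2})\,\phi_s=O^*\big(\sqrt{n\sigma}\,e^{-c'(\ln L)^2}\big)\,\phi_s .
$$
Put $\tilde f=\tilde K*f$, so that $|\tilde f|\le n$. The Fourier transform of $\tilde K$ is $e^{\sigma^2\xi^2/2}\hat K^-(\xi)$. Thus $\int\tilde K$ is negligibly close to 1, and $\int t^k\tilde K(t)\,dt=O(\sigma^k)$ for $1\le k\le r$.

In Lemma 1(a), the polynomial part therefore contributes $f(x)\{1+o(1)\}$ to $\tilde f(x)$. The remainder contributes $O^*(e^{-c'(\ln L)^2})f(x)=o(f(x))$. ∎

## Appendix B. Probabilistic bounds

**Lemma 5.** *For each core window, let $\mathcal E_j$ be a deterministic family of $O^*(1)$ moderate functions. With probability $1-O(L^{-3})$:*

*(a) for all $j$ and all $e,e'\in\mathcal E_j$,*
$$
\nu_j(e)=O^*(1),\qquad\sum_{X_i\in I_j}\frac{ee'}{f^2}(X_i)=\langle e,e'\rangle_j+O^*(\delta_j);
$$

*(b) summing over all $j$ and all $e\in\mathcal E_j$,*
$$
\sum\nu_j(e)=O(\sigma^{-3/4}),\qquad\sum\nu_j(e)^2=\sum\|e\|_j^2+O(\sigma^{-3/4}).
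$$

*Proof.* In the first sum of (a), the summands are $O^*(\delta_j)$ and the total variance is $O^*(1)$. In the second, both are $O^*(\delta_j^2)$. Bernstein's inequality at level $e^{-L^2}$ and a union bound prove (a).

The first sum in (b) is centered, with variance $O^*(1/\sigma)$. For the second, put $\bar e=e\mathbf 1_{I_j}/f-\int_{I_j}e$ and $\Psi(x,x')=\sum\bar e(x)\bar e(x')$. Then
$$
\sum\nu_j(e)^2=\sum_i\Psi(X_i,X_i)+\sum_{i\ne i'}\Psi(X_i,X_{i'}).
$$
Let $\pi_j=\int_{I_j}f$. Since $n(\int_{I_j}e)^2\le\pi_j\|e\|_j^2$, the expectation is $\sum\|e\|_j^2+O^*(1)$. As $\Psi(x,x)=O^*(1)$, the diagonal part has variance $O^*(1/\sigma)$.

The other part is a degenerate $U$-statistic. Its variance is at most twice the sum of the squares of the numbers $n\,\mathbb E[\bar e(X_1)\bar e'(X_1)]$. For $e\in\mathcal E_j$ and $e'\in\mathcal E_{j'}$, this number is $O^*(\mathbf 1_{j=j'}+\sqrt{\pi_j\pi_{j'}})$. The variance is again $O^*(1/\sigma)$, and Chebyshev's inequality proves (b). ∎

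For an interval $I$, define $\ell_I$ and $H_I$ in the same way as $\ell_j$ and $H_j$. Part (a) below is the usual bracketing argument for likelihood ratios (see Wong and Shen, 1995).

**Lemma 6.** *(a) Let $\mathcal G$ be a class of nonnegative integrable functions on $I$. Suppose that there is a set of at most $e^k$ functions which contains, for each $g\in\mathcal G$, some $\bar g\ge g$ with $n\int_I(\bar g-g)\le1$. With probability at least $1-e^{-x}$,*
$$
\ell_I(g)\le-\tfrac12H_I(g)+2k+2x+2\quad\text{for all }g\in\mathcal G .
$$

*(b) Let $L^{A_1}\le M\le n$. With probability $1-O(L^{-3})$, for all windows meeting $[-T,T]$ and all $g=G*\phi_\sigma\in\mathcal C_\sigma$ with $nG(I_j^+)\le M$,*
$$
\ell_j(g)\le-\tfrac12H_j(g)+CL^{A_1}(\ln M)^{3/2}.
$$

*(c) With probability tending to one, $\ell(\hat f_m)\le-\frac12H(\hat f_m)+CmL$ for all $m\in\mathcal M_n$.*

*Proof.* For (a), independence gives
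$$
\mathbb E\,e^{\ell_I(\bar g)/2}=\Big\{1+\int_I(\sqrt{\bar gf}-f)\Big\}^n e^{-\frac n2\int_I(\bar g-f)}\le e^{-H_I(\bar g)/2}.
$$
By Markov's inequality and a union bound, with probability at least $1-e^{-x}$ we have $\ell_I(\bar g)\le-H_I(\bar g)+2k+2x$ for every $\bar g$. It remains to use $\ell_I(g)\le\ell_I(\bar g)+1$ and $H_I(g)\le2H_I(\bar g)+2$.

For (b), apply Lemma 3(a) with $\sigma^2\varpi^2=6\ln M$. The error is at most $1/(8nw)$. There are $O(L^{A_1}\sqrt{\ln M})$ coefficients, each of modulus at most $M/(nw)$. Rounding them to a grid of mesh $M^{-3}/(nw)$ adds an error of at most $1/(8nw)$. Adding the constant $1/(4nw)$ then gives an upper bracket. Thus (a) applies with $k=CL^{A_1}(\ln M)^{3/2}$. Take $x=3L$ and sum over the windows, of which there are at most $n$.

For (c), with probability tending to one the observations lie in $[-T,T]$ and are at least $n^{-3}$ apart. A maximizer has its means of positive weight in the range of the data, and its standard deviation $\tau$ is at most $2T$. Otherwise every value $g(X_i)$ could be increased.

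Since $m<n$, some observation is at distance at least $n^{-3}/2$ from all the means. For $\tau\le n^{-4}$, this gives
$$
\sum_i\ln g(X_i)\le n\ln(1/\tau)-\frac{n^{-6}}{8\tau^2}\le4nL-\frac{n^2}8,
$$
which is less than the value at $g=\phi_1$. We may therefore assume $|\mu_u|\le n$ and $n^{-4}\le\tau\le n$.

On this parameter set, $\phi_\tau(\cdot-\mu)$ and its first derivatives in $(\mu,\tau)$ are bounded by $n^C\phi_{4n}$. Round all the parameters to a grid whose mesh is a sufficiently large negative power of $n$, and add $n^{-2}\phi_{4n}$. This gives upper brackets with $k\le CmL$. Apply (a) with $I=\mathbb R$ and $x=2L$, and sum over $m$. ∎

## References

Arlot, S. (2019). Minimal penalties and the slope heuristics: a survey. *Journal de la Société Française de Statistique*, 160. arXiv:1901.07277.

Arlot, S. and Massart, P. (2009). Data-driven calibration of penalties for least-squares regression. *Journal of Machine Learning Research*, 10.

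Baudry, J.-P., Maugis, C. and Michel, B. (2012). Slope heuristics: overview and implementation. *Statistics and Computing*, 22.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138.

Dacunha-Castelle, D. and Gassiat, É. (1999). Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. *Annals of Statistics*, 27.

Darrow, D. (2026). Sharp Gaussian approximation on the line. arXiv:2612.31705.

Delsarte, P., Goethals, J.-M. and Seidel, J. J. (1977). Spherical codes and designs. *Geometriae Dedicata*, 6.

Gassiat, É. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

Gassiat, É. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory*, 59.

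Geman, S. and Hwang, C.-R. (1982). Nonparametric maximum likelihood estimation by the method of sieves. *Annals of Statistics*, 10.

Ghosal, S. and van der Vaart, A. (2007). Posterior convergence rates of Dirichlet mixtures at smooth densities. *Annals of Statistics*, 35.

Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, vol. II.

Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā A*, 62.

Kruijer, W., Rousseau, J. and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electronic Journal of Statistics*, 4.

Landau, H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Mathematica*, 117.

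Lerasle, M. (2012). Optimal model selection in density estimation. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Maugis, C. and Michel, B. (2011a). A non asymptotic penalized criterion for Gaussian mixture model selection. *ESAIM: Probability and Statistics*, 15.

Maugis, C. and Michel, B. (2011b). Data-driven penalty calibration: a case study for Gaussian mixture model selection. *ESAIM: Probability and Statistics*, 15.

Maugis-Rabusseau, C. and Michel, B. (2013). Adaptive density estimation for clustering with Gaussian mixtures. *ESAIM: Probability and Statistics*, 17.

Nguyen, H. D. and Nguyen, T. (2025). Modifications of the BIC for order selection in finite mixture models. arXiv:2506.20124.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. Preprint.

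Salem, R. and Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs. *Acta Mathematica*, 91.

Saumard, A. (2010). Nonasymptotic quasi-optimality of AIC and the slope heuristics in maximum likelihood estimation of density using histogram models. Preprint.

Shibata, R. (1981). An optimal selection of regression variables. *Biometrika*, 68.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23.
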